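# ON THE ORDER OF NEWTON-LIKE METHODS FOR SEMILINEAR ELLIPTIC SYSTEMS WITH A LIPSCHITZ TERM, FOR ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the speed with which the Newton-like method

$$z_{n+1}=z_n-A(z_n)^{-1}(F(z_n)+G(z_n)),\qquad n\ge 0, \tag{1}$$

approaches a solution $u^*$ of

$$F(u)+G(u)=0, \tag{2}$$

when (2) represents the Dirichlet problem

$$-\Delta u+g(x,u)=f\ \text{ in }\Omega,\qquad u=u_\partial\ \text{ on }\partial\Omega. \tag{3}$$

Here $\Omega\subset\mathbb R^d$ is a bounded smooth domain and $u$ takes values in $\mathbb R^m$. About the nondifferentiable term we assume only that

(a) $g:\Omega\times\mathbb R^m\to\mathbb R^m$ is a Borel function and $g(\cdot,0)$ is bounded;

(b) $|g(x,u)-g(x,v)|\le L|u-v|$ for all $x,u,v$, where $L$ may be large.

Let $K=(-\Delta)^{-1}$ with zero boundary values, and let $\Gamma(x,y)$ be its kernel. We encode the data in the function $\phi$ with $-\Delta\phi=f$ and $\phi|_{\partial\Omega}=u_\partial$, and put

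$$F(u)=u-\phi,\qquad G(u)=Kg(\cdot,u),\qquad P=F+G.$$

We work in the Banach space $X$ of all $h\in C(\bar\Omega)\cap H^1_{\rm loc}(\Omega)$ for which

$$\|h\|=\sup|h|+\sup\,(K|\nabla h|^2)^{1/2}<\infty. \tag{4}$$

It contains $W^{1,p}(\Omega)$ for $p>\max\{2,d\}$. In (1) we take the Steffensen-type operator

$$A(z)h=h+K(D(z)h),\qquad D(z)e_k=\frac{g(\cdot,z+\varepsilon e_k)-g(\cdot,z)}{\varepsilon},\qquad \varepsilon=\|P(z)\|, \tag{5}$$

where $e_1,\dots,e_m$ is the standard basis. Each step is a linear Dirichlet problem, and the iteration stops if $\varepsilon=0$.

Zincenko [24], Zabrejko and Nguen [23], Chen and Yamamoto [9], and Argyros [1], whose paper is our starting point, take for $A(z)$ an approximation of $F'(z)$. Their theorems need a small Lipschitz constant for $G$, and give at best a linear rate when this constant is positive.

Faster rates have been obtained by assuming more. Cătinaș [7] requires bounded second divided differences. The semismooth theory [18], [19] was extended to superposition operators in [8], [16], [22]. It gives superlinear convergence when $g(x,\cdot)$ is semismooth, and an order above one under further conditions such as strict complementarity. Christof and Kowalczyk [10] treat a scalar monotone $g=g(u)$ with regulated derivative, and prove Fréchet differentiability of the solution with respect to the nonlinearity when the level sets of $f$ are null. We know of no order above one under (a) and (b) alone. Rademacher's theorem does not suggest one: a Lipschitz function of one variable need not have, at any point, a first-order expansion with remainder $O(|h|^\nu)$, $\nu>1$.

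We show that (3) behaves much better than such a scalar equation. Replace $\phi$ by $\phi+\pi$, where $\pi$ is a polynomial whose degree is bounded in terms of $\Omega$, $m$ and $L$. This perturbs both $f$ and $u_\partial$. For **every** $g$ satisfying (a) and (b), every $\phi\in X$ and Lebesgue almost every $\pi$, each solution is the centre of a ball from which (1), (5) converges with

$$\|z_n-u^*\|\le\|z_0-u^*\|^{\nu^n/2}, \tag{6}$$

where $\nu=1+d/\max\{2,d,m\}$ (Theorem 1). If $d\ge2$ and $m\le d$, then $\nu=2$, so we recover the classical quadratic error bound of the smooth theory.

For systems of any size we obtain $\nu=2$ if $d\ge2$, and $\nu=3/2$ if $d=1$, in two ways (Theorem 2). Newton's method itself achieves this with high probability if each iterate receives a small random affine shift. Method (1) achieves it if $g$ is averaged over these shifts. All these results are local, and the radius depends on the solution.

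The reason is a Rademacher theorem with a rate: for almost all data, $G$ has a first-order expansion at $u^*$ with remainder $\|h\|^{\nu-o(1)}$. The operator $K$ averages $g$ along the graph of $u^*$, and the oscillations of $g$ cannot be aligned with most graphs. For affine graphs this is the mechanism of the velocity averaging lemmas [15], [12], whose standard proof we use in Proposition 3; see [4], [13] for variable coefficients. Averaging of rough vector fields along irregular paths is due to Davie [11] and Catellier and Gubinelli [6].

Our graphs are solutions of (3), and a priori they depend on the data only in a Lipschitz way. We retain the affine exponent for them by an induction on scales, a technique used for nonlinear convolution inequalities in [2], [3]. Our notion of "almost all" is that of prevalence [17], and the nondegeneracy argument is a Lipschitz version of Smale's [20]. Random sampling of points of differentiability is familiar from [5].

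The last section shows that the exceptional data cannot be removed, and that the exponents $2$ and $3/2$ in the expansion of $G$ cannot be raised.

## 2. Convergence Results

Let $p_0$ be either $\max\{2,d\}$ or $\max\{2,d,m\}$. We introduce the constants

$$\theta=d/p_0\in(0,1],\qquad \nu=1+\theta,$$

and the functions

$$\mu(\lambda)=\exp\big((\log\log16\lambda)^2\big)\quad(\lambda\ge1),\qquad w(t)=t^\nu\exp\sqrt{\log(1/t)},\quad w(0)=0.$$

The exponent $p$ always lies in $(p_0,p_0+1)$. Constants $C,C'$ may change from line to line. Unless stated otherwise they depend only on $\Omega,m,L$, and in particular not on $p$.

The function $w$ increases near $0$, and any fixed multiple of $t^\nu\mu(1/t)^C$ is at most $w(t)$ for small $t$. The function $\mu$ is increasing, with $\mu(\lambda)\ge\log16\lambda>2$ and $\mu(\lambda^2)\le\mu(\lambda)^4$. Since $\mu(2\lambda)/\mu(\lambda)\to1$, we also have

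$$\sum_{k\ge0}\mu(2^k\lambda)^C(2^k\lambda)^{-\theta}\le C'\mu(\lambda)^C\lambda^{-\theta}. \tag{7}$$

We begin with the majorizing sequence.

**Proposition 1.** *Let $0\le\kappa<(\nu-\sqrt\nu)/2$ and $s_n=s_0^{(\nu^n+\nu^{n/2})/2}$. If $s_0>0$ is small enough, then*

$$w(s_n)\le s_0^{\kappa\nu^{n/2}}s_{n+1}\qquad\text{for all }n\ge0.$$

*Proof.* Put $T_n=\log(1/s_n)\le\nu^nT_0$. If $T_0$ is large, then for all $n$

$$\nu T_n-T_{n+1}=\tfrac12(\nu-\sqrt\nu)\,\nu^{n/2}T_0\ge\sqrt{T_n}+\kappa\nu^{n/2}T_0.\qquad∎$$

Scalar functions satisfy $\|h_1h_2\|\le\|h_1\|\|h_2\|$, and $\|1\|=1$. For a bounded measurable function $S$ with scalar, vector or matrix values, define the seminorm

$$[S]=\sup\{\|K(vS)\|_\infty:\ v\text{ scalar},\ \|v\|\le1\}.$$

It follows at once that $[vS]\le\|v\|\,[S]$.

**Proposition 2.** *If $S$ is bounded, then $\|KS\|\le C[S]$. If moreover $S=R+\operatorname{div}W+V\cdot\nabla h$ in $\Omega$, with $R,W,V\in L^p(\Omega)$ and $h\in X$, then*

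$$[S]\le\frac{C}{p-d}\big(\|R\|_p+\|W\|_p+\|V\|_p\|h\|\big). \tag{8}$$

*Proof.* We may take $S$ scalar. Let $v=KS$, so that $\|v\|_\infty\le[S]$. From $-\Delta(v^2/2)=vS-|\nabla v|^2$ we get

$$K|\nabla v|^2=K(vS)-v^2/2\le\|v\|\,[S].$$

Thus $\|v\|\le[S]+(\|v\|[S])^{1/2}$, which gives $\|v\|\le3[S]$.

For (8) we use the classical bounds on the Green function [14, Ch. 4]. We have $|\nabla_y\Gamma|\le C|x-y|^{1-d}$, and $\Gamma$ is bounded by a constant times $1$, $1+|\log|x-y||$ or $|x-y|^{2-d}$ for $d=1$, $d=2$ or $d\ge3$ respectively. Integration gives

$$\|\Gamma(x,\cdot)\|_{W^{1,p'}}+\|\Gamma(x,\cdot)\|_{(p/2)'}\le C/(p-d).$$

Now let $v$ be any scalar function with $\|v\|\le1$. Test the decomposition of $S$ with the compactly supported function $v\min\{(\Gamma(x,\cdot)-\delta)_+,1/\delta\}$ and let $\delta\to0$. This yields

$$|K(vS)(x)|\le\int_\Omega\Big(\Gamma|R|+|\nabla_y\Gamma||W|+\Gamma|W||\nabla v|+\Gamma|V||\nabla h|\Big)dy.$$

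By the Cauchy–Schwarz inequality, the last two terms contribute at most $(K|W|^2)^{1/2}+(K|V|^2)^{1/2}\|h\|$. Hölder's inequality now gives (8). ∎

To measure cancellation at a length scale $r$, we put, for $S\in L^p(\mathbb R^d)$,

$$\langle S\rangle_r=\inf\{\|R\|_p+\|W\|_p:\ S=R+r\operatorname{div}W\}.$$

Then $\langle S\rangle_s\le\langle S\rangle_r\le\|S\|_p$ for $r\le s$. By scaling and Mikhlin's theorem [21], $\langle S\rangle_r$ is equivalent to $\|(1-r^2\Delta)^{-1/2}S\|_p$, and the infimum is attained up to a constant factor by

$$R=(1-r^2\Delta)^{-1}S,\qquad W=-r\nabla R. \tag{9}$$

The identity $vS=(vR-r\nabla v\cdot W)+r\operatorname{div}(vW)$ shows that

$$\langle vS\rangle_r\le(\|v\|_\infty+r\|\nabla v\|_\infty)\langle S\rangle_r. \tag{10}$$

Let $\psi_j(x)=\psi(x/s-j)$, $j\in\mathbb Z^d$, be a partition of unity with a fixed $\psi\in C_c^\infty$. Then

$$\langle S\rangle_s^p\le C\sum_j\langle\psi_jS\rangle_s^p,\qquad \sum_j\langle\psi_jS\rangle_r^p\le C\langle S\rangle_r^p\quad(r\le s). \tag{11}$$

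For the first inequality, multiply a decomposition of each $\psi_jS$ by a slightly wider cutoff and add. For the second, multiply a decomposition of $S$ by each $\psi_j$. In both cases the supports have bounded overlap.

By the *spectrum* of a function we mean the support of its Fourier transform.

**Proposition 3.** *Let $T(x,c)\in L^p(\mathbb R^d\times\mathbb R^m)$ have its spectrum with respect to $c$ in $\lambda/8\le|\zeta|\le2\lambda$. Let $0<r\le s$ and $\sigma=1/(\lambda r)$. Let the $m\times d$ matrix $B$ be uniformly distributed in the ball $|B|\le M\sigma$. Then, with $C$ depending also on $M$,*

$$\Big(\mathbb E\int\langle T(x,a+Bx)\rangle_s^p\,da\Big)^{1/p}\le\frac{C}{p-d}\Big(\frac rs\Big)^{d/p}\Big(\int\langle T(\cdot,c)\rangle_r^p\,dc\Big)^{1/p}. \tag{12}$$

*Proof.* Denote the left side by $\mathcal N(T)$. We first show that every $R$ with the stated spectrum satisfies

$$\mathcal N(R)\le C(p-d)^{-1}(r/s)^{d/p}\|R\|_p. \tag{13}$$

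Let $\Psi$ be a smooth Fourier cutoff in $c$, equal to $1$ on the annulus and vanishing for $|\zeta|\le\lambda/16$, whose kernel has $L^1$ norm at most $C$. Consider the operator

$$R\mapsto\exp(t\Delta_x)\{(\Psi R)(x,a+Bx)\},$$

whose values are functions of $(B,a,x)$. Its norm on $L^\infty$ is at most $C$. By Plancherel's theorem, the square of its norm on $L^2$ is at most

$$C\sup_{k\in\mathbb R^d,\ |\zeta|\ge\lambda/16}\mathbb E\exp(-2t|k+B^T\zeta|^2)\le C(\sigma\lambda\sqrt t)^{-d}=C(r/\sqrt t)^d,$$

because $B^T\zeta$ has density at most $C(\sigma|\zeta|)^{-d}$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $C(r/\sqrt t)^{d/p}$. Now (13) follows from

$$(1-s^2\Delta)^{-1/2}={\rm const}\int_0^\infty t^{-1/2}e^{-t}\exp(ts^2\Delta)\,dt,\qquad \int_0^\infty t^{-\frac12-\frac d{2p}}e^{-t}dt\le\frac C{p-d}.$$

Next decompose $T=R+r\operatorname{div}_xW$ by (9). The functions $R$ and $W$ inherit the spectral condition, and their $L^p$ norms are at most $C(\int\langle T(\cdot,c)\rangle_r^pdc)^{1/p}$. By the chain rule,

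$$T(x,a+Bx)=\Big(R-r\sum_{i,k}B_{ki}\,\partial_{c_k}W_i\Big)(x,a+Bx)+r\operatorname{div}_x\{W(x,a+Bx)\}.$$

Apply (13) to $R$ and to each $\partial_{c_k}W_i$, using $r|B|\le M/\lambda$ and Bernstein's inequality $\|\nabla_cW\|_p\le C\lambda\|W\|_p$. The last term contributes at most $(r/s)\|W\|_p$, and $r/s\le(r/s)^{d/p}$. ∎

We now pass from affine graphs to rough families of graphs. Let $\mathcal A\cong\mathbb R^{m(d+1)}$ be the space of affine maps $\xi(x)=a+Bx$. A family $u_\xi\in C(\bar\Omega;\mathbb R^m)$, $\xi\in\mathcal A$, will be called *admissible* if

$$\|u_\xi-u_\eta-(\xi-\eta)\|_{C^{1,1/2}(\bar\Omega)}\le\delta_0|\xi-\eta|\qquad(\xi,\eta\in\mathcal A). \tag{14}$$

The small number $\delta_0>0$ depends only on $\Omega$ and $m$, and is fixed in the next proof.

Let $\mathcal B_\lambda$ be the class of Borel functions $b(x,u)$ that vanish for $x\notin\Omega$, satisfy $|b|\le1$, and are continuous in $u$ with spectrum in $\lambda/4\le|\zeta|\le\lambda$. This class is invariant under translations in $u$. By Bernstein's inequality, $b_\alpha=\lambda^{-|\alpha|}\partial_u^\alpha b$ also belongs to $\mathcal B_\lambda$ for every multi-index $\alpha$. We abbreviate $b(\cdot,u(\cdot))$ to $b(u)$, and likewise for $g$.

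**Proposition 4.** *Let $u_\xi$ be admissible, let $Q\subset\mathcal A$ be a unit cube, and let $\lambda\ge1$ and $p=p_0+1/\log16\lambda$. Then, for $1/\lambda\le r\le1$,*

$$J(r):=\sup_{b\in\mathcal B_\lambda}\Big(\int_Q\langle b(u_\xi)\rangle_r^p\,d\xi\Big)^{1/p}\le\mu(\lambda)^C(\lambda r)^{-\theta}.$$

*Proof.* The main step is the inequality

$$J(s)\le\frac C{p-d}\Big(\frac rs\Big)^{d/p}J(r)\qquad\text{for }1/\lambda\le r\le s\le r^{2/3}\le1. \tag{15}$$

Put $\sigma=1/(\lambda r)\le1$, and divide $Q$ into equal cubes of side between $\sigma/2$ and $\sigma$. Choose one of them at random, and then choose $\xi$ and $\eta$ independently and uniformly in it. Both $\xi$ and $\eta$ are uniformly distributed in $Q$.

Apply a bounded linear extension operator to $u_\xi-u_0-\xi$. In this way the differences $u_\xi-u_\eta$ are defined on $\mathbb R^d$, where they satisfy (14) with $C\delta_0$ in place of $\delta_0$. Take the partition $\psi_j$ at scale $s$, keeping only the functions whose support meets $\Omega$. Their centres $x_j=sj$ lie in a fixed bounded set. Let

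$$\ell_j(x)=a_j+B_j(x-x_j)$$

be the first-order Taylor polynomial of $u_\xi-u_\eta$ at $x_j$.

For fixed $\eta$, the map $\xi\mapsto(a_j,B_j)$ is a uniformly invertible affine map plus a map with Lipschitz constant $C\delta_0$. We fix $\delta_0\le 1/2$ so small that it is bi-Lipschitz with uniform constants. Conditionally on $\eta$, the pair $(a_j,B_j)$ then has density at most $C\sigma^{-m(d+1)}$, and $|a_j|,|B_j|\le M\sigma$ with $M=M(\Omega,m)$.

On a ball of radius $Cs$ about $x_j$, the error $h_j=u_\xi-u_\eta-\ell_j$ satisfies

$$|h_j|+s|\nabla h_j|\le C\sigma s^{3/2}\le C/\lambda.$$

Expand

$$\psi_j\,b(u_\xi)=\sum_\alpha\frac{(\lambda h_j)^\alpha}{\alpha!}\,\psi_j\,b_\alpha(u_\eta+\ell_j).$$

We apply (10) to the factors $(\lambda h_j)^\alpha$, multiplied by a cutoff equal to $1$ on the support of $\psi_j$. Since $\sum C^{|\alpha|}/\alpha!<\infty$, Minkowski's inequality and (11) give

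$$J(s)^p\le C\sup_{b\in\mathcal B_\lambda}\sum_j\mathbb E\,\langle\psi_j\,b(u_\eta+\ell_j)\rangle_s^p. \tag{16}$$

On the same balls we have $|\ell_j|\le M'\sigma$ for a fixed $M'$. Choose a real Schwartz function $\chi$ with spectrum in $|\zeta|\le1/8$ and with $\chi(c)\ge1$ for $|c|\le M'$. Set

$$T_j(x,c)=\psi_j(x)\,b(x,u_\eta(x)+c)\,\chi(c/\sigma).$$

As $1/\sigma\le\lambda$, the function $T_j$ has the spectrum required in Proposition 3. Moreover,

$$\psi_j\,b(u_\eta+\ell_j)=T_j(x,\ell_j(x))/\chi(\ell_j(x)/\sigma),$$

and $1/\chi(\ell_j/\sigma)$ is bounded, together with its gradient, on the ball. By (10), the density bound and (12),

$$\mathbb E\big(\langle\psi_jb(u_\eta+\ell_j)\rangle_s^p\,\big|\,\eta\big)\le\frac{C}{(p-d)^p}\Big(\frac rs\Big)^d\int\sigma^{-m}|\chi(c/\sigma)|^p\,\langle\psi_jb(u_\eta+c)\rangle_r^p\,dc.$$

Sum over $j$ by means of (11), and take the expectation in $\eta$. For every $c$ we have $\mathbb E\langle b(u_\eta+c)\rangle_r^p\le J(r)^p$, because $\mathcal B_\lambda$ is translation invariant. Together with (16), this proves (15).

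Finally, start from $J(1/\lambda)\le C$ and apply (15) along the scales $\min\{r,\lambda^{-(2/3)^k}\}$, $k=0,1,\dots$. After at most $C\log\log16\lambda$ steps we reach either $r$ or a scale in $[1/2,r]$. The latter suffices because $J$ is nonincreasing. Since $1/(p-d)\le\log16\lambda$,

$$J(r)\le(C\log16\lambda)^{C\log\log16\lambda}(\lambda r)^{-d/p}.$$

The first factor is at most $\mu(\lambda)^{C}$, and $(\lambda r)^{\theta-d/p}\le C$ by the choice of $p$. ∎

The iterates of (1) do not belong to the family $u_\xi$. We therefore need bounds that are uniform over balls of $X$.

**Proposition 5.** *Let $u_\xi$ be admissible, $b\in\mathcal B_\lambda$ and $1/\lambda\le\tau\le1$. There is a Borel function $Z\ge0$ of $u_\xi$, with $\int_QZ\,d\xi\le\mu(\lambda)^C$ on every unit cube $Q$, such that for all $h\in X$ with $\|h\|\le\tau$*

$$\tau^{-m}\int_{|c|\le\tau}[b(u_\xi+h+c)]\,dc\le Z\tau^\theta, \tag{17}$$

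$$[b(u_\xi+h)]\le Z(\lambda\tau)^{m/p_0}\tau^\theta. \tag{18}$$

*Proof.* Take $p$ as in Proposition 4 and $r=1/(\lambda\tau)$. By (9), decompose

$$b(x,u_\xi(x)+c)=R(x,c)+r\operatorname{div}_xW(x,c).$$

The operators in (9) are convolutions with integrable kernels. Hence the derivatives $\partial_c^\alpha$ of $R$, $W$ and $r\operatorname{div}_xW$ are bounded by $C\lambda^{|\alpha|}$. Put $Y=(R,W,\lambda^{-1}\nabla_cW)$. Proposition 4, applied to the translates of the $b_\alpha$, gives

$$\|\lambda^{-|\alpha|}\partial_c^\alpha Y(\cdot,c)\|_{L^p(\mathbb R^d\times Q)}\le\mu(\lambda)^C\tau^\theta\qquad\text{for all }c,\alpha. \tag{19}$$

For $v\in X$, termwise differentiation of the power series in $c$ shows that

$$b(u_\xi+v)=R(x,v)+r\operatorname{div}\{W(x,v)\}-r\,\nabla_cW(x,v)\cdot\nabla v\quad\text{in }\Omega.$$

If $\|v\|\le2\tau$, then $r\lambda\|v\|\le2$, and (8) yields

$$[b(u_\xi+v)]\le\mu(\lambda)^C\|Y(\cdot,v(\cdot))\|_{L^p(\Omega)}. \tag{20}$$

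Take $v=h+c$ and translate $c$ by $h(x)$ at each point $x$. This gives

$$\int_{|c|\le\tau}\|Y(\cdot,h+c)\|_p^p\,dc\le\int_{|c|\le2\tau}\|Y(\cdot,c)\|_p^p\,dc.$$

The right side does not depend on $h$, so (17) follows from (19), (20) and Hölder's inequality.

For (18), cover $|c|\le\tau$ by at most $C(\lambda\tau)^m$ balls of radius $1/\lambda$ with centres $c_i$. On the $i$-th ball,

$$|Y(x,c)|\le Y_i(x):=\sum_\alpha\frac{|\lambda^{-|\alpha|}\partial_c^\alpha Y(x,c_i)|}{\alpha!}.$$

Therefore $\|Y(\cdot,h)\|_p\le(\sum_i\|Y_i\|_p^p)^{1/p}$. This bound is again independent of $h$. By (19), its norm in $L^p(Q)$ is at most $\mu(\lambda)^C(\lambda\tau)^{m/p}\tau^\theta$. We take for $Z$ the sum of the two normalized majorants. ∎

Let $Q_0\subset\mathcal A$ be the unit cube centred at $0$. The next result is the Rademacher theorem with a rate.

**Proposition 6.** *Assume* (a), (b), *and let $u_\xi$ be admissible. For almost every $\xi$, the function $u=u_\xi$ has the following properties. The matrix $S=g_u(\cdot,u)$ exists almost everywhere in $\Omega$. With*

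$$\mathcal R(h)=g(u+h)-g(u)-Sh,$$

(i) *if $p_0\ge m$, then for small $\tau$ and all $\|h\|\le\tau$,*

$$[\mathcal R(h)]\le C_\xi\,\tau^\nu\mu(1/\tau)^C;$$

(ii) *for any $m$, if $\eta$ is uniformly distributed in $Q_0$ and $M$ is fixed, then for small $\varepsilon$ and all $\|h\|\le M\varepsilon$,*

$$\mathbb E[\mathcal R(h+\varepsilon\eta)]+\varepsilon\,\mathbb E[g_u(u+h+\varepsilon\eta)-S]\le C_{\xi,M}\,\varepsilon^\nu\mu(1/\varepsilon)^C.$$

*Proof.* For fixed $x$ and $B$, the map $a\mapsto u_{(a,B)}(x)$ is bi-Lipschitz. By the theorems of Rademacher and Fubini, $S$ exists almost everywhere for almost every $\xi$. For the same reason, $g_u(u+h+\varepsilon\eta)$ exists almost everywhere for almost every $\eta$.

Choose a real Schwartz function $\Phi$ on $\mathbb R^m$ whose Fourier transform equals $1$ for $|\zeta|\le1/2$ and $0$ for $|\zeta|\ge1$. Put $\Phi_\lambda=\lambda^m\Phi(\lambda\,\cdot)$. Convolving in $u$, define

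$$g_1=g*\Phi_1,\qquad g_\lambda=g*(\Phi_\lambda-\Phi_{\lambda/2}),\quad\lambda=2,4,8,\dots$$

The series $\sum g_\lambda$ converges uniformly to $g$. The series $\sum\partial_ug_\lambda$ converges boundedly to $g_u$ wherever $g_u$ exists. By (8), we may therefore estimate the seminorms term by term.

For $\lambda\ge2$ and $|\alpha|\le2$, the components of $\lambda^{1-|\alpha|}\partial_u^\alpha g_\lambda$ belong to $C\mathcal B_\lambda$. Apply Proposition 5 to each of them and to each dyadic $\tau\in[1/\lambda,1]$. There are $O(\log\lambda)$ cases for each $\lambda$, so the sum of all the quotients $Z/\mu(\lambda)^{C+3}$ is locally integrable in $\xi$. Outside a null set, (17) and (18) thus hold in all these cases with $Z$ replaced by $C_\xi\mu(\lambda)^C$. The case $\tau=1/\lambda$ of (18) reads

$$[\partial_u^\alpha g_\lambda(u+v)]\le C_\xi\mu(\lambda)^C\lambda^{|\alpha|-1-\theta}\qquad(\|v\|\le1/\lambda,\ |\alpha|\le2). \tag{21}$$

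This also holds for $\lambda=1$ and $|\alpha|=2$, since $\partial_u^2g_1$ is bounded.

Let $\tau$ be small and dyadic, and let $\|v\|\le\tau$. Call a quantity *acceptable* if it is at most $C_\xi\tau^\nu\mu(1/\tau)^C$. A sum of $O(\log(1/\tau))$ uniformly acceptable terms is acceptable. Three estimates are common to (i) and (ii).

First, for $\lambda\le1/\tau$, Taylor's formula with integral remainder and (21) give

$$[g_\lambda(u+v)-g_\lambda(u)-\partial_ug_\lambda(u)v]+\tau[\partial_ug_\lambda(u+v)-\partial_ug_\lambda(u)]\le C_\xi\mu(\lambda)^C\tau^2\lambda^{1-\theta},$$

which is acceptable. Second, (21) and (7) show that

$$\sum_{\lambda>1/\tau}\big([g_\lambda(u)]+\tau[\partial_ug_\lambda(u)]\big)$$

is acceptable. Third, $\sum_{\lambda>\tau^{-2}}[g_\lambda(u+v)]\le C\tau^2$, because $|g_\lambda|\le C/\lambda$.

For (i), take $v=h$. Only the terms $[g_\lambda(u+h)]$ with $1/\tau<\lambda\le\tau^{-2}$ remain. By (18), each is at most $C_\xi\mu(\lambda)^C\lambda^{-1}(\lambda\tau)^{m/p_0}\tau^\theta$. This is acceptable when $m\le p_0$.

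For (ii), let the constants depend on $M$. Take $v=h+\varepsilon\eta$, and choose a dyadic $\tau$ comparable to $\varepsilon$ such that $\|h\|+\varepsilon\|\eta\|\le\tau$ for all $\eta\in Q_0$. Fix the linear part of $\eta$ and average over its constant part by (17). For $1/\tau<\lambda\le\tau^{-2}$ we find that

$$\mathbb E[g_\lambda(u+v)]+\tau\,\mathbb E[\partial_ug_\lambda(u+v)]\le C_\xi\mu(\lambda)^C\tau^{1+\theta}.$$

It remains to treat $\partial_ug_\lambda(u+v)$ for $\lambda>\tau^{-2}$. The components of

$$(x,c)\mapsto\partial_ug_\lambda(x,u(x)+h(x)+\varepsilon c)$$

belong to $C\mathcal B_{\lambda\varepsilon}$, and $\lambda\varepsilon\ge1$. Apply (18) to them and to the admissible family $u_\eta=\eta$, with radius $1/(\lambda\varepsilon)$ and zero increment. We get

$$\mathbb E[\partial_ug_\lambda(u+v)]\le\mu(\lambda\varepsilon)^C(\lambda\varepsilon)^{-\theta}.$$

By (7), $\tau$ times the sum of these bounds is acceptable. ∎

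We come to the main result. Let $\Pi_N$ be the space of $\mathbb R^m$-valued polynomials of degree at most $N$, equipped with Lebesgue measure. Let $\bar U(u^*,\rho)$ be the closed ball in $X$ with centre $u^*$ and radius $\rho$.

**Theorem 1.** *Assume* (a), (b), *and let $\nu=1+d/\max\{2,d,m\}$. There is an integer $N=N(\Omega,m,L)\ge1$ such that, for every $\phi\in X$ and almost every $\pi\in\Pi_N$, each solution $u^*\in X$ of* (2) *with data $\phi+\pi$ has the following properties.*

(i) *The matrix $S=g_u(\cdot,u^*)$ exists almost everywhere, the operator $A_*h=h+K(Sh)$ is invertible on $X$, and for all small $h\in X$*

$$\|G(u^*+h)-G(u^*)-K(Sh)\|\le w(\|h\|). \tag{22}$$

(ii) *For some $\rho>0$, $u^*$ is the only solution in $\bar U(u^*,\rho)$. From every $z_0$ in this ball, the iteration* (1), (5) *is well defined, stays in the ball, and satisfies*

$$\|z_{n+1}-u^*\|\le w(\|z_n-u^*\|),\qquad\|z_n-u^*\|\le\|z_0-u^*\|^{\nu^n/2}.$$

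*Proof.* We first place all solutions in admissible families. With $q=4d$, the operator $K$ maps $L^q$ boundedly into $W^{2,q}\subset C^{1,3/4}(\bar\Omega)$. For any $\delta>0$ we can write $K=K_0+K_1$, where $K_0$ maps $L^q$ boundedly into some $\Pi_N$ and

$$\|K_1\|_{L^q\to C^{1,1/2}}\le\delta.$$

To construct $K_0v$, extend $Kv$ linearly to a $C^{1,3/4}$ function supported in a fixed ball and convolve it with a narrow Gaussian. Then replace the Gaussian by a polynomial that approximates it in $C^2$ on a large ball.

Choose $\delta=\delta(\Omega,m,L)$ small. For $\xi\in\Pi_N$, the right side of

$$u_\xi=\phi+\xi-K_1g(u_\xi) \tag{23}$$

is then a contraction of $C(\bar\Omega)$ with ratio at most $1/2$. Its fixed point lies in $X$, and

$$\|u_\xi-u_\eta-(\xi-\eta)\|_{C^{1,1/2}}\le2\delta L|\Omega|^{1/q}\|\xi-\eta\|_\infty.$$

So, for small $\delta$, the family is admissible on every coset of $\mathcal A$ in $\Pi_N$. The exceptional set in Proposition 6 was defined by Borel conditions on $u_\xi$. By Fubini's theorem, the conclusions of that proposition hold, for both choices of $p_0$, for almost every $\xi\in\Pi_N$.

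Define the Lipschitz map

$$\Theta:\Pi_N\to\Pi_N,\qquad\Theta(\xi)=\xi+K_0g(u_\xi).$$

Let $E$ consist of the exceptional $\xi$, the points where $\Theta$ is not differentiable, and the points where $\Theta'$ is singular. By Rademacher's theorem and the area formula, $\Theta(E)$ is null. Let $\pi\notin\Theta(E)$, and let $u^*$ be any solution with data $\phi+\pi$. Put $\xi=\pi-K_0g(u^*)$. Then $u^*=u_\xi$ and $\Theta(\xi)=\pi$, so $\xi\notin E$. Propositions 6(i) and 2 now give (22).

To prove invertibility, suppose that $A_*h=0$. Put $\eta=-K_0(Sh)$, so that $h=\eta-K_1(Sh)$. By dominated convergence,

$$g(u^*+th)=g(u^*)+tSh+o(t)\quad\text{in }L^q.$$

Thus $u^*+th$ satisfies (23) with parameter $\xi+t\eta$ up to an error $o(t)$, and therefore $u_{\xi+t\eta}=u^*+th+o(t)$ uniformly. It follows that $\Theta'(\xi)\eta=\eta+K_0(Sh)=0$. Hence $\eta=0$, and then $h=-K_1(Sh)$ forces $h=0$. Since $h\mapsto K(Sh)$ is compact on $X$, the operator $A_*$ is invertible. This proves (i).

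From now on constants may depend on $u^*$. Let $z=u^*+h$ with $t=\|h\|>0$ small. We have

$$P(z)=A_*h+K\mathcal R(h).$$

By (i), the number $\varepsilon=\|P(z)\|$ lies between two positive multiples of $t$. In particular $u^*$ is isolated. From (5),

$$(D(z)-S)e_k=\varepsilon^{-1}\big(\mathcal R(h+\varepsilon e_k)-\mathcal R(h)\big).$$

Propositions 2 and 6(i) yield

$$\|A(z)-A_*\|\le C[D(z)-S]\le Ct^\theta\mu(1/t)^C.$$

So $A(z)^{-1}$ exists and is uniformly bounded for small $t$. The next iterate $z^+$ satisfies

$$z^+-u^*=A(z)^{-1}\big\{(A(z)-A_*)h-K\mathcal R(h)\big\}. \tag{24}$$

Consequently $\|z^+-u^*\|\le Ct^\nu\mu(1/t)^C\le w(t)\le t$ for small $t$. By induction and Proposition 1, with $\kappa=0$ and $s_0=\|z_0-u^*\|$, we obtain $\|z_n-u^*\|\le s_n\le s_0^{\nu^n/2}$. ∎

The size $m$ of the system affected the order only through the covering argument for (18). A random shift avoids this loss, and also permits the use of the derivative $g_u$ itself.

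**Theorem 2.** *Assume* (a), (b), *with $m$ arbitrary. Let $\nu=2$ if $d\ge2$, and $\nu=3/2$ if $d=1$. With $N$ as in Theorem 1, for every $\phi\in X$ and almost every $\pi\in\Pi_N$, each solution $u^*\in X$ with data $\phi+\pi$ admits $\rho>0$ such that the following hold for all $z_0\in\bar U(u^*,\rho)$. Here $\varepsilon_n=\|P(z_n)\|$, and the iteration stops if $\varepsilon_n=0$.*

(i) *Let $\eta_0,\eta_1,\dots$ be independent and uniformly distributed in $Q_0$. With probability at least $1-2\|z_0-u^*\|^{1/8}$, the shifted Newton iteration*

$$y_n=z_n+\varepsilon_n\eta_n,\qquad z_{n+1}=y_n-\big(I+Kg_u(\cdot,y_n)\big)^{-1}P(y_n)$$

*is well defined and satisfies* (6) *for all $n$.*

(ii) *Perform step $n$ of* (1), (5) *with increment $\varepsilon_n$ and with $g$ replaced by*

$$\bar g_n(x,u)=\int_{Q_0}g(x,u+\varepsilon_n\eta(x))\,d\eta.$$

*The resulting deterministic iteration is well defined and satisfies* (6) *for all $n$.*

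*Proof.* Take $\pi\notin\Theta(E)$ and $p_0=\max\{2,d\}$. Let $h=z_n-u^*$ and $t=\|h\|$. By Theorem 1(i), $\varepsilon_n$ is comparable to $t$ when $t$ is small, so Proposition 6(ii) applies.

For (i), put $s_0=\|z_0-u^*\|$ and $\delta_n=s_0^{\nu^{n/2}/8}$. Suppose that $0<t\le s_n$, and note that $\delta_n\ge s_n^{1/8}\ge t^{1/8}$. By Markov's inequality, with conditional probability at least $1-\delta_n$,

$$[\mathcal R(y_n-u^*)]+t\,[g_u(y_n)-S]\le C\delta_n^{-1}t^\nu\mu(1/t)^C.$$

On this event, $I+Kg_u(y_n)$ differs from $A_*$ by at most $Ct^{\theta-1/8}\mu(1/t)^C$. Since $\theta\ge1/2$, its inverse exists and is uniformly bounded if $\rho$ is small. Identity (24), written at $y_n$ with this operator, gives $\|z_{n+1}-u^*\|\le w(s_n)/\delta_n$. As $(\nu-\sqrt\nu)/2>1/8$ for $\nu\ge3/2$, Proposition 1 bounds this by $s_{n+1}$. The probability that some step fails is at most $\sum\delta_n$, which is at most $2s_0^{1/8}$ for small $\rho$.

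For (ii), the equality $\mathbb E\eta=0$ gives

$$\bar g_n(u^*+v)-g(u^*)-Sv=\mathbb E\,\mathcal R(v+\varepsilon_n\eta).$$

For $v=h$ and $v=h+\varepsilon_ne_k$, the seminorm of this function is at most $Ct^\nu\mu(1/t)^C$ by Proposition 6(ii). The last part of the proof of Theorem 1 now applies with this remainder in place of $\mathcal R$. ∎

We do not know whether the order $1+d/m$ in Theorem 1 is the best possible for the unmodified method when $m>\max\{2,d\}$.

## 3. Applications

**Terms covered.** Conditions (a) and (b) hold whenever each component of $g$ has the form

$$\inf_i\sup_j\big(a_{ij}(x)\cdot u+b_{ij}(x)\big),$$

with countably many uniformly bounded Borel coefficients. Such terms need not be semismooth or even directionally differentiable. If $L$ is small enough we may take $K_0=0$ and $N=1$, so that only the boundary values are perturbed.

If $g$ is only locally Lipschitz in $u$, uniformly in $x$, we compose it with the projection onto $|u|\le M$. The theorems then cover the solutions with $\sup|u^*|<M$, with $N$ depending also on $M$. For example, take the nonlinearity used as a test in [1], with an arbitrary bounded Borel threshold $\beta$:

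$$-\Delta u+e^u-1-|u-\beta(x)|=f.$$

For $d\ge2$ and almost all data, method (1), (5) satisfies (6) with $\nu=2$ near each such solution.

**The exceptional data cannot be removed.** Let $m=1$, and let $u^*=\phi$ be any smooth function. Let $v_1>0$ be the first Dirichlet eigenfunction, with eigenvalue $\Lambda$. Define

$$g(x,u)=\Lambda v_1(x)\,\gamma\Big(\frac{u-u^*(x)}{v_1(x)}\Big),\qquad\gamma(t)=t(1+\sin\log|t|),\quad\gamma(0)=0.$$

Then (a) and (b) hold, and $P(u^*+tv_1)=(t+\gamma(t))v_1$. So $u^*$ is a solution at which $G$ is not differentiable. At $|t|=\exp(-(2k+1)\pi)$ we have $\gamma(t)=t$ and $\gamma'(t)=0$, and Newton's method sends $u^*+tv_1$ to $u^*-tv_1$. As in Kummer's scalar example [18], there are cycles in every neighbourhood of the solution. Since $u^*$ was arbitrary, no condition on the smoothness or the critical points of the solution can replace "almost every".

**The exponents $2$ and $3/2$ are sharp.** For $m=1$ and $g(u)=\sqrt{1+u^2}$, the remainder in (22) for constant $h$ has exact order $2$ at every solution.

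Now let $d=m=1$, $\Omega=(-1,1)$, $\phi=2(1-x^2)$ and

$$g(u)=\sum_{j\ge1}j^{-2}2^{-j}\sin(2^ju).$$

We have $|g|<1$, and $\sup|g'|<2$ is below the first Dirichlet eigenvalue. So the problem has exactly one solution for all data. For every small polynomial perturbation of $\phi$, the solution $u$ belongs to $C^{2,1}$, satisfies $u''<-2$, and has an interior maximum at some point $x_0$.

Take $\psi\in C_c^\infty(\Omega)$ with $\psi(x_0)=1$. The substitution $u(x_0)-u(x)=y^2$ has a positive Lipschitz derivative, so the method of stationary phase gives

$$\Big|\int\psi\,e^{i\lambda u}dx\Big|\sim c\,\lambda^{-1/2},\qquad c>0. \tag{25}$$

Consider the bounded $C^1$ function

$$H(t)=\int\psi\,g(u+t)\,dx=-\int\psi''\,G(u+t)\,dx.$$

Suppose that the remainder in (22) were $O(\|h\|^{\nu'})$ with $\nu'>3/2$. Then

$$|H(t)-H(0)-tH'(0)|\le C|t|^{\nu'}\qquad(t\in\mathbb R). \tag{26}$$

Choose a Schwartz function $\Psi$ such that $\int\Psi(t)e^{i\zeta t}dt$ is supported in $(1/2,2)$ and equals $1$ at $\zeta=1$. Integration against $2^j\Psi(2^jt)$ annihilates affine functions and selects the $j$-th term of $g$. By (26),

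$$j^{-2}2^{-j}\Big|\int\psi\,e^{i2^ju}dx\Big|\le C\,2^{-j\nu'},$$

which contradicts (25).

The same obstruction applies to a Newton step. A bound $\|z^+-u\|\le C|t|^{\nu'}$ for the step from $z=u+t$ would give $tH'(t)-H(t)+H(0)=O(|t|^{\nu'})$. Dividing by $t^2$ and integrating would again lead to (26). Thus, for an open set of perturbations, no exponent above $3/2$ is possible in (22) or in the one-step estimate for Newton's method.
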